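\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Lap}{\operatorname{Lap}}
\newcommand{\Sum}{\operatorname{Sum}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Cube-Root Law for Subset-Based Instance Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subset optimality asks one private algorithm to compete, on every dataset, with the best private algorithm that is given the dataset beforehand and is judged only on its large subsets. Dick, Kulesza, Sun and Suresh introduced this notion, achieved it on the real line, and asked what happens in higher dimensions. We answer the question for means under approximate differential privacy. For constant $\eps$, once the benchmark must tolerate $d^{1/3}$ deletions, the best competitive ratio in $\RR^d$ is $d^{1/3}$ up to logarithmic factors. Earlier methods give $\sqrt d$. The exponent is the same in all $\ell_p$ and Schatten-$p$ norms with $2\le p\le\infty$, and the lower bound holds in every norm. In the Euclidean norm we determine the ratio as a function of the dimension, the number of deletions, and the privacy parameters of both the algorithm and the benchmark. One polynomial-time algorithm attains all of these bounds. It clips the data to an ellipsoid that changes only slightly when any point is added to any dataset.
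\end{abstract}

\section{Introduction}

The noise needed to release a mean privately depends on the shape of the data. Unit vectors that point in all directions of $\RR^d$ require about $\sqrt d$ times more noise than unit vectors on a known line. When the set of possible points is public, nearly optimal noise can be computed from it \cite{NTZ,ENU}. Usually, however, the shape is itself private. How much accuracy is lost by not knowing it?

Dick, Kulesza, Sun and Suresh \cite{DKSS} gave a demanding way to ask this question. Their benchmark is a private algorithm designed with full knowledge of the dataset $D$. It has to be accurate only on $D$ and on the datasets obtained from $D$ by a limited number of deletions. They showed that on the real line this knowledge is worth only a logarithmic factor, and they left the high-dimensional case open.

An example shows what changes. Suppose we record spending in $d$ categories, and $N$ households share an unusual pattern $v$ of length one. Each deviates from $v$ by about $1/\sqrt N$ in a direction of its own. A benchmark that knows $v$ only has to count these households, so it estimates their total with error $O(1)$. An algorithm that does not know $v$ has two natural options. It can ignore the group, at a cost of $N$. Or it can report the pattern with enough noise in every direction to hide the deviations, at a cost of $\sqrt{d/N}$. When $N=d^{1/3}$, both options cost $d^{1/3}$.

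We prove that nothing better is possible on this example. Our main result is that, for constant $\eps$, \emph{there is no worse example}. A single efficient algorithm comes within a factor $\tilde O(d^{1/3})$ of the benchmark on every dataset, whatever structure the benchmark exploits and however much time it takes.

Section~\ref{sec:setup} gives the definitions and compares the results with earlier work. Section~\ref{sec:upper} presents the algorithm, Section~\ref{sec:lower} the matching lower bounds, and Section~\ref{sec:queries} a consequence for query release. Full proofs are in the appendices.

\section{Problem formulation}\label{sec:setup}

Fix a norm $\|\cdot\|$ on $\RR^d$, which serves as the loss. A dataset is a finite multiset $D=\{x_1,\dots,x_n\}$ of points of norm at most $R$. Its sum is $s(D)$ and its mean is $\mu(D)$. Two datasets are neighbors if one is obtained from the other by adding a point.

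\begin{definition}[Differential privacy \cite{DR}]
An algorithm $A$ is $(\eps,\delta)$-DP if $\Pr[A(D)\in E]\le e^{\eps}\Pr[A(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$.
\end{definition}

We regard algorithms as defined on all finite multisets in $\RR^d$, by first shrinking any point that lies outside their domain. The subset-based risk with $\tau$ deletions is
\[
\cR_\tau(D,\eps,\delta)=\inf_{B\ (\eps,\delta)\text{-DP}}\ \ \max_{D'\subseteq D,\ |D\setminus D'|\le\tau}\ \E\|B(D')-\mu(D')\| .
\]
Define $\cS_\tau(D,\eps,\delta)$ in the same way, with $s$ in place of $\mu$. The risk of \cite{DKSS} is $\cR_{1/\eps}(D,\eps,0)$. Their Remark~1 introduces the parameter $\tau$ and explains why one should take $\tau\ge1/\eps$. As they do, we assume that $k=1/\eps$ is a positive integer.

\begin{definition}
An $(\eps',\delta')$-DP algorithm $A$ is \emph{$(\alpha,\beta)$-competitive} on $D$ if
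\[
\E\|A(D)-\mu(D)\|\le\alpha\,\cR_\tau(D,\eps,\delta)+\beta .
\]
We call $\alpha$ the ratio and $c=\eps'/\eps$ the privacy slack.
\end{definition}

Thus $\eps,\delta$ belong to the benchmark and $\eps',\delta'$ to the algorithm. Subset optimality in the sense of \cite{DKSS} asks for constant $\alpha$, $\beta$ and $c$.

\paragraph{Notation.} The letter $C$ denotes absolute constants, and $g$ is a standard Gaussian vector. For the upper bounds we normalize the loss so that
\begin{equation}\label{eq:kappa}
\|x\|_2\le\|x\|\ \text{ for all }x,\qquad \E\|g\|\le\kappa\sqrt d,\qquad\kappa\ge1 .
\end{equation}
Rescaling the norm does not affect ratios. The Euclidean norm has $\kappa=1$. For $2\le p\le\infty$, the norm $d^{1/2-1/p}\|\cdot\|_p$ has $\kappa=O(\sqrt{\ln 2d})$, and the Schatten norm $r^{1/2-1/p}\|\cdot\|_{S_p}$ on $r\times r$ matrices has $\kappa\le2$, with $d=r^2$. We write $\Lambda$ for a sufficiently large fixed polynomial in $\ln(2dR/(\beta\eps'\delta'))$, and $\tilde O$ hides such factors. Finally, $\nu(m)=\sqrt{\min\{m,d\}}$.

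\subsection{Our Contributions}

\paragraph{The optimal ratio for Euclidean means.} For $\eps\le\eps'\le1$ and an integer $\tau\ge k$, define
\begin{equation}\label{eq:rho}
\rho=\min_{m\in\{k,\dots,\tau\}}\left(\eps m+\frac{\sqrt d\,\nu(m)}{\eps'm}\right).
\end{equation}
We show that $\rho$ is the optimal ratio up to logarithmic factors (Theorems~\ref{thm:main} and~\ref{thm:lower}). Balancing the two terms gives
\[
\rho\ \asymp\ 1+\min\left\{\Big(\frac{d}{c^2\eps}\Big)^{1/3},\ \Big(\frac dc\Big)^{1/2}\right\}+\frac{\sqrt{d\min\{\tau,d\}}}{c\,\eps\,\tau}.
\]
In particular, no choice of $\tau$ makes subset optimality achievable in high dimension. The upper bound holds against approximately private benchmarks, and the lower bound holds even against purely private ones.

\paragraph{Other norms.} The same algorithm has ratio $\tilde O(\kappa\rho)$ in any norm satisfying \eqref{eq:kappa}. For constant $\eps$, every norm forces a ratio of $\Omega(d^{1/3}/\ln d)$ (Theorem~\ref{thm:anynorm}). This determines the exponent for the maximum error over $d$ queries and for the operator norm. Table~\ref{tab} lists some special cases.

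\paragraph{Stable ellipsoids.} We assign to every bounded dataset an ellipsoid such that both the ellipsoid and the sum of the clipped points are stable in the ellipsoid's own metric (Theorem~\ref{thm:ellipsoid}). No concentration assumption or private test is needed, and $n$ may be much smaller than $d$.

\begin{table}[ht]
\centering
\caption{Ratios for $\eps'=\eps$, without logarithmic factors. The bound $\sqrt d/\eps$ follows from \cite{HLY}. The other earlier bounds follow by running the algorithm of \cite{DKSS} on each coordinate, with advanced composition.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}\hline
Loss & Regime & Earlier upper bound & This work (tight)\\\hline
$\ell_2$ & $\tau=1/\eps$ & $\min\{\sqrt d/\eps,\ d\}$ & $\min\{\sqrt{d/\eps},\ d\}$\\\hline
$\ell_2$ & $\tau\ge\sqrt d/\eps$ & $\min\{\sqrt d/\eps,\ d\}$ & $\min\{(d/\eps)^{1/3},\ \sqrt d\}$\\\hline
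$\ell_2$ or $\ell_\infty$ & $\eps$ constant, $\tau\ge d^{1/3}$ & $\sqrt d$ & $d^{1/3}$\\\hline
\end{tabular}
\end{table}

\subsection{Related Work}

\paragraph{Instance optimality and down sensitivity.} Asi and Duchi \cite{AD} use a local minimax benchmark that allows insertions. Huang, Liang and Yi \cite{HLY} estimate a mean with error $\tilde O(\sqrt d\operatorname{diam}(D)/(\eps n))$, and prove that their ratio is optimal for a benchmark with one changed point. Other work bounds the error by the down sensitivity, which is the largest change that a given number of deletions can cause. Linder, Raskhodnikova, Smith and Steinke \cite{LRSS} do so for every real-valued function. For vector-valued functions, Afzali, Ashtiani and Smith \cite{AAS} return a point in the convex hull of the values reachable by roughly $d^{2.5}/\eps$ deletions. In high dimension, down sensitivity no longer determines $\cR_\tau$; see Section~\ref{sec:intuition}.

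\paragraph{Known and unknown geometry.} Factorization mechanisms are nearly optimal over a public domain \cite{NTZ,ENU}, and are nearly instance-optimal among unbiased mechanisms on that domain \cite{NT}. Our benchmark is free to run such a mechanism with $D$ as its domain. For Gaussian data, Dagan et al.\ \cite{DJYZZ} obtain dimension-free rates when the covariance is known. Gaucher et al.\ \cite{GLSUZ} show that an unknown covariance can cost a factor of about $1+\sqrt{d/n}$. That is the closest earlier result on the price of unknown geometry, and it resembles the second term of \eqref{eq:rho}. Our upper bound applies to arbitrary datasets, and our lower bound does not fade as $n$ grows.

\paragraph{Techniques.} Gaussian noise with a stable, data-dependent covariance comes from \cite{BGSUZ,BHS,DHK}, where the algorithm first tests that the data are well concentrated. Stability through strongly convex potentials appears in \cite{KMV}. Our objective is a variant of the regularized Tyler estimator \cite{Tyler,SBP}. Its analysis uses geodesic convexity \cite{Wiesel}, and its small exponent is analogous to that of $\ell_p$ Lewis weights for small $p$ \cite{CP}. We select a scale by Lepski's method \cite{Lepski} and recenter iteratively as in \cite{BDKU}. The lower bounds use fingerprinting \cite{BUV,DSSUV}. Tilting a distribution on a given point set, as in Lemma~\ref{lem:risk}, is related to \cite{LyuT}. A cube root already occurs on the lower-bound side in the codes of Boneh and Shaw \cite{BS}.

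\section{Subset-Optimal Private Means in High Dimension}\label{sec:upper}

In this section the norm satisfies \eqref{eq:kappa}. Running times are in the real-arithmetic model, with Gaussian and Laplace sampling and an oracle for the norm.

\begin{theorem}\label{thm:main}
Let $\eps'\in(0,1]$, $\delta'\in(0,1/2]$ and $\beta\in(0,R]$. Algorithm~\ref{alg:mean} is $(\eps',\delta')$-DP and runs in polynomial time. For all $\eps\le\eps'$, $0\le\delta\le\eps/(100d^2)$ and $\tau\ge1/\eps$, and every dataset $D$ of size $n\ge\max\{2\tau,\Lambda\kappa\rho/\eps\}$, its output satisfies
\[
\E\|\hat\mu-\mu(D)\|\le\Lambda\kappa\rho\cdot\cR_\tau(D,\eps,\delta)+\beta .
\]
\end{theorem}

The algorithm is not told $\eps$, $\delta$ or $\tau$. In the last row of Table~\ref{tab}, taking $\tau=\lceil d^{1/3}\rceil$, it needs only $\tilde O(d^{1/3})$ points.

We work mostly with sums. The first step is to extract geometric information from the mere existence of an accurate benchmark. The following lemma is proved in Appendix~\ref{app:risk}.

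\begin{lemma}\label{lem:risk}
Let $\tau\ge k$, $\delta\le\eps/(100d^2)$ and $\Gamma>\cS_\tau(D,2\eps,\delta)$.
\begin{enumerate}
\item[(a)] For every $a\in\RR^n$, we have $\|\sum_ia_ix_i\|\le80\,\Gamma\,(\|a\|_\infty+\eps\|a\|_1)$.
\item[(b)] Let $m\le\tau$ be a positive integer and let $\sigma>0$. Suppose that some of the points $x_i$ are assigned Euclidean unit vectors $v_i$ and weights $p_i\in[0,1]$ such that
\[
\ip{v_i}{x_i}\ge\sigma,\qquad\sum_ip_i=m,\qquad\sum_ip_iv_iv_i^\top\preceq kI .
\]
Then $\sigma\le300\,\Gamma\,\nu(m)/m$.
\end{enumerate}
\end{lemma}

Part (a) bounds the effect of discarding a few points. Part (b) says that only a few points can stick out far in well-spread directions. We next construct an ellipsoid whose optimality conditions supply such directions for all the points that it clips.

\subsection{Stable Ellipsoids}

Fix $\sigma>0$, $L\ge1$ and $K\ge12L$. For a positive definite matrix $M$, let
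\begin{equation}\label{eq:F}
F_D(M)=\sigma^2\tr M-\ln\det M+\frac LK\sum_{x\in D}\max\{1,x^\top Mx\}^{1/L}.
\end{equation}
The sum of the points after clipping to the ellipsoid $\{x:x^\top Mx\le1\}$ is
\[
\bar s_M(D)=\sum_{x\in D}\frac{x}{\max\{1,\sqrt{x^\top Mx}\}}.
\]
The first two terms of \eqref{eq:F} favor the ball of radius $\sigma$. The last term charges for points left outside.

\begin{theorem}\label{thm:ellipsoid}
Consider datasets whose points satisfy $\|x\|_2^2\le e^L\sigma^2$. Then $F_D$ has a unique minimizer $M$. Put $\ell_i=x_i^\top Mx_i$ and, for $x_i\ne0$, $v_i=M^{1/2}x_i/\sqrt{\ell_i}$.
\begin{enumerate}
\item[(a)] There are weights $u_i\in[0,e/K]$, with $u_i=0$ if $\ell_i<1$ and $u_i\ge1/K$ if $\ell_i>1$, such that
\begin{equation}\label{eq:kkt}
\sigma^2M+\sum_iu_iv_iv_i^\top=I .
\end{equation}
\item[(b)] If $D'$ is a neighbor of $D$, with minimizer $M'$, then
\[
\big\|\ln(M^{-1/2}M'M^{-1/2})\big\|_F\le\frac{eL}K,\qquad
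\big\|M^{1/2}\big(\bar s_M(D)-\bar s_{M'}(D')\big)\big\|_2\le12L .
\]
\item[(c)] A matrix $\tilde M$ with $\|\ln(M^{-1/2}\tilde MM^{-1/2})\|_F\le\zeta$ can be computed in time polynomial in $n,d,L,\ln K$ and $\ln(1/\zeta)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:ellipsoid}. The bounds in (b) involve neither $n$ nor $d$. They allow us to release a sample from $\cN(\bar s_M(D),K^2M^{-1})$, while $M$ itself stays secret.

\subsection{Mean Estimation}

From now on, let $L=\lceil2\ln(16dR/\beta)\rceil$. Algorithm~\ref{alg:sum} releases one sample at each of $L+1$ scales and chooses among them by post-processing.

\begin{algorithm}[ht]
\caption{$\Sum(D;\eps',\delta')$}\label{alg:sum}
\textbf{Input:} A multiset $D$ of points of norm at most $2R$, and parameters $\eps',\delta',\beta,\kappa$.
\begin{enumerate}
\item Let $K=CL^{3/2}\ln(2/\delta')/\eps'$ for a sufficiently large constant $C$.
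\item For $j=0,\dots,L$, let $\sigma_j=2^j\beta/\sqrt d$ and $r_j=10\sqrt L\,\kappa K\sigma_j\sqrt d$.
\item For each $j$, let $M_j$ minimize \eqref{eq:F} with $\sigma=\sigma_j$, and independently draw $Y_j\sim\cN(\bar s_{M_j}(D),K^2M_j^{-1})$.
\item Output $Y_j$ for the least $j$ such that $\|Y_j-Y_{j'}\|\le2r_{j'}$ for all $j'>j$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:sum}
Algorithm~\ref{alg:sum} is $(\eps',\delta')$-DP. For a dataset $D$ of any size, all $\eps\le1$ and $\delta\le\eps/(100d^2)$, and all integers $k\le m\le\tau$, its expected error is
\[
\tilde O(\kappa)\cdot\left[\left(\Big(1+\frac\eps{\eps'}\Big)\eps m+\frac{\sqrt d\,\nu(m)}{\eps'm}\right)\cS_\tau(D,2\eps,\delta)+\frac\beta{\eps'}\right].
\]
\end{proposition}

To estimate a mean, we apply this algorithm repeatedly around an improving center.

\begin{algorithm}[ht]
\caption{Mean estimation}\label{alg:mean}
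\textbf{Input:} A dataset $D$, and parameters $R,\eps',\delta',\beta,\kappa$.
\begin{enumerate}
\item Let $\hat n=\max\{1,\ |D|+\Lap(2/\eps')\}$ and $z_0=0$.
\item For $t=1,\dots,L$, let $y_t=z_{t-1}+\Sum\big(D-z_{t-1};\frac{\eps'}{2L},\frac{\delta'}{2L}\big)/\hat n$ and $z_t=y_t/\max\{1,\|y_t\|/R\}$.
\item Output $\hat\mu=z_L$.
\end{enumerate}
\end{algorithm}

Proposition~\ref{prop:sum} and Theorem~\ref{thm:main} are proved in Appendix~\ref{app:mean}.

\subsection{Intuition}\label{sec:intuition}

Take $\eps=\eps'=1$ and Euclidean loss, and ignore logarithms. Compare many copies of $\pm e_1$ with many copies of each of $\pm e_1,\dots,\pm e_d$. In both datasets, $j$ deletions can move the sum by $j$ and no more. Yet for $\tau\ge d$ the benchmark's error on the sum is about $1$ for the first and $\sqrt d$ for the second. So an analysis through down sensitivity alone cannot give a ratio below $\sqrt d$.

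Lemma~\ref{lem:risk}(b) tells these datasets apart. If the benchmark has error $\Gamma$, then at scale $\sigma\approx\Gamma/\sqrt m$ the ellipsoid clips at most about $m$ points. By part (a), the bias is at most $m\Gamma$. Identity \eqref{eq:kkt} also splits the noise into two pieces. One is a combination of the points that hold the ellipsoid open, and it costs no more than the bias. The other is no larger than spherical noise, and it costs $\sigma\sqrt d$. The total is $\Gamma(m+\sqrt{d/m})$, which is the tradeoff faced by the algorithm in the household example.

\section{Lower bounds on the competitive ratio}\label{sec:lower}

The next two theorems bound the ratio from below whenever $\beta\le R/n$. Choosing $\beta$ this small costs only logarithmic factors in Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
Let the loss be Euclidean. Let $\eps\le\eps'\le1$, $\delta'\le\eps'/\sqrt d$, $\tau\ge1/\eps$ and $n\ge\max\{2\tau,\rho/\eps\}$, and suppose that $\rho$ exceeds a sufficiently large absolute constant. For every $(\eps',\delta')$-DP algorithm $A$, there is a dataset $D$ of size $n$ with
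\[
\cR_\tau(D,\eps,0)\le\frac{CR}n\qquad\text{and}\qquad\E\|A(D)-\mu(D)\|_2\ge\frac{\rho}{C\sqrt{\ln\rho}}\cdot\frac Rn .
\]
\end{theorem}

\begin{theorem}\label{thm:anynorm}
Let the loss be any norm on $\RR^d$, with $d$ larger than an absolute constant. Let $n\ge d^{1/3}$ and $\delta'\le1/\sqrt d$. For every $(1,\delta')$-DP algorithm $A$, there is a dataset $D$ of size $n$ such that, for all $\eps\le1$ and $\tau\le n/2$,
\[
\cR_\tau(D,\eps,0)\le\frac{CR}{\eps n}\qquad\text{and}\qquad\E\|A(D)-\mu(D)\|\ge\frac{d^{1/3}}{C\ln d}\cdot\frac Rn .
\]
\end{theorem}

Both proofs hide a Gaussian cluster among copies of the origin. They use the following fingerprinting bound, in which $\|\cdot\|_*$ is the dual norm.

\begin{lemma}\label{lem:cluster}
Let $d$ exceed an absolute constant, and let $N\ge2$, $\eps'\le1$ and $\delta'\le\eps'/\sqrt d$. Put $\sigma=120N\eps'/\sqrt d$ and assume $\sigma^2\le N$. Draw $v,g_1,\dots,g_N$ independently from $\cN(0,I/d)$, and let $x_i=v+\sigma g_i$. For any norm, the output $Y$ of any $(\eps',\delta')$-DP algorithm on $\{x_1,\dots,x_N\}$ satisfies
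\[
\Pr\left[\Big\|Y-\sum_ix_i\Big\|>\frac{N}{10^5\,\E\|v\|_*}\right]>0.01 .
\]
\end{lemma}

The three proofs are in Appendix~\ref{app:lower}.

\section{Implications for private query release}\label{sec:queries}

Let $q_1,\dots,q_d$ be $[0,1]$-valued queries on an arbitrary universe, and suppose we want all the totals $\sum_{x\in D}q_j(x)$. Let $W_D$ be the $d\times n$ matrix of query values on the records that are actually present. Let $\gamma_2(W_D)$ be the least value of $\|U\|_{2\to\infty}\|V\|_{1\to2}$ over factorizations $W_D=UV$.

\begin{corollary}
There is a polynomial-time $(\eps',\delta')$-DP algorithm whose expected maximum error on every dataset is
\[
\tilde O\big((d^{1/3}\gamma_2(W_D)+1)/\eps'\big).
\]
The hidden factor is polylogarithmic in $d/(\eps'\delta')$ and does not depend on the universe.
\end{corollary}

\begin{proof}
Identify each record with its vector of query values. A benchmark that knows $D$ takes an optimal factorization with $\|V\|_{1\to2}\le1$, in which equal records have equal columns. It ignores input records that do not occur in $D$, sums the columns of $V$ for the others, adds Gaussian noise, and applies $U$. With $\eps=1$ and $\delta=1/(100d^2)$, its expected maximum error on every subset is $O(\gamma_2(W_D)\ln2d)$. Apply Proposition~\ref{prop:sum} with the norm $\sqrt d\,\|\cdot\|_\infty$, with $R=\beta=\sqrt d$ and $m=\tau=\lceil d^{1/3}\rceil$.
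\end{proof}

For example, suppose the queries are Boolean, and the sets of records satisfying them happen to be nested in an unknown order. Then $\gamma_2(W_D)=O(\ln2d)$, and the error is $\tilde O(d^{1/3}/\eps')$. The Gaussian mechanism has error about $\sqrt d/\eps'$. Boneh--Shaw codebooks have exactly this nested form and have length $\tilde O(n^3)$ \cite{BS}, so by the reduction of \cite{BUV} the exponent $1/3$ is necessary even here.

\section{Conclusion}

For high-dimensional means and constant $\eps$, advance knowledge of the dataset is worth a factor of $d^{1/3}$ once the benchmark must tolerate $d^{1/3}$ deletions. In the Euclidean norm, \eqref{eq:rho} gives the full tradeoff between the ratio, the privacy slack and the number of deletions. We have not optimized the logarithmic factors. We also do not know whether the upper bound $\tilde O(d^{1/3})$ extends to norms with large $\kappa$, such as $\ell_1$, or to arbitrary nonlinear statistics.

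\appendix

\section{Standard facts}

\begin{lemma}\label{lem:facts}
\begin{enumerate}
\item[(i)] Let $Y,Y'$ be the outputs of an $(\eps,\delta)$-DP algorithm on two neighbors. If $|f|\le b$ on its range, then $|\E f(Y)-\E f(Y')|\le(e^\eps-1)\E|f(Y')|+2\delta b$.
\item[(ii)] Let $B$ be $(2\eps,\delta)$-DP with $\delta\le\eps/100$, and let $Z,Z'$ differ by at most $1/\eps$ additions or removals. If $\E\|B(Z)-a\|\le r$ and $\E\|B(Z')-a'\|\le r$, then $\|a-a'\|\le40r$.
\item[(iii)] Let $H$ be symmetric, $\eps\le1$ and $\delta\le1/2$. If $\|H\|_F$ and $\|b\|_2$ are at most $\eps/(C\ln(2/\delta))$, then $P=\cN(0,I)$ and $P'=\cN(b,e^{-H})$ satisfy $P(E)\le e^\eps P'(E)+\delta$ for all $E$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Integrating the privacy inequality over level sets gives
\[
\E f_+(Y)\le e^\eps\E f_+(Y')+\delta b,\qquad\E f_-(Y)\ge e^{-\eps}\E f_-(Y')-\delta b .
\]
Subtract these, and then repeat with $-f$.

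(ii) Let $E$ be the closed ball of radius $20r$ around $a$. If $\|a-a'\|>40r$, then Markov's inequality and group privacy give $0.95\le\Pr[B(Z)\in E]\le e^2(0.05+\delta/\eps)<0.5$.

(iii) Put $\Delta=e^H-I$. The log-likelihood ratio at $g\sim P$ is
\[
\tfrac12(g^\top\Delta g-\tr\Delta)+\tfrac12\tr(\Delta-H)-b^\top e^Hg+\tfrac12b^\top e^Hb .
\]
By the Hanson--Wright inequality \cite{RV} and a Gaussian tail bound, this is $O((\|H\|_F+\|b\|_2)\ln(2/\delta))$ with probability at least $1-\delta$.
\end{proof}

\section{Proof of Lemma~\ref{lem:risk}}\label{app:risk}

Let $B$ be a $(2\eps,\delta)$-DP estimator of the sum with expected error at most $\Gamma$ after any $\tau$ or fewer deletions.

\paragraph{Part (a).} By Lemma~\ref{lem:facts}(ii), $\|s(T)\|\le40\Gamma$ for every $T\subseteq D$ with $|T|\le k$. The indicator vectors of these sets are the vertices of the polytope $\{a\in[0,1]^n:\sum_ia_i\le k\}$. So for $a\ge0$ the norm of $\sum_ia_ix_i$ is at most $40\Gamma\max\{\|a\|_\infty,\eps\|a\|_1\}$. Split a general $a$ into its positive and negative parts.

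\paragraph{Part (b): a fixed set of points.} Taking traces in the hypothesis shows that $m\le kd$. Fix a set $T$ of at most $m$ of the indices that have been assigned vectors, and let
\[
Q_T=\sup_{\|w\|_2\le1}\sum_{i\in T}|\ip w{v_i}| .
\]
We claim that
\begin{equation}\label{eq:fixedT}
\frac{\sigma|T|}{2\sqrt\pi}\le\Gamma\big(\nu(m)+7\eps Q_T+4\big).
\end{equation}

Replace the output of $B$ by its Euclidean projection onto the convex hull of $\{s(D\setminus Z):Z\subseteq T\}$. This preserves privacy and does not increase the Euclidean error on these datasets. By (a) and \eqref{eq:kappa}, the hull has Euclidean diameter at most $b=160\Gamma d$. For $Z\subseteq T$, define
\[
\eta(Z)=B(D\setminus Z)-s(D\setminus Z),\qquad\bar\eta(Z)=\E\,\eta(Z).
\]
Then $\E\|\eta(Z)\|_2\le\Gamma$.

Fix $Z\subseteq T$ and $i\in T$. Deleting $Z\cup\{i\}$ and deleting $Z\setminus\{i\}$ give neighboring datasets, one of which is $D\setminus Z$. Their sums differ by $x_i$. Apply Lemma~\ref{lem:facts}(i) to $f(y)=\ip{y-s(D\setminus Z)}{v_i}$, using $e^{2\eps}-1\le7\eps$. This gives
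\begin{equation}\label{eq:edge}
\ip{\bar\eta(Z\cup\{i\})-\bar\eta(Z\setminus\{i\})}{v_i}\ge\sigma-7\eps\,\E|\ip{\eta(Z)}{v_i}|-2\delta b .
\end{equation}

Let $\theta$ be a standard Gaussian vector in the span of $\{v_i:i\in T\}$. Given $\theta$, put each $i\in T$ into $Z$ independently with probability $\Phi(\ip{v_i}\theta)$. Here $\Phi$ is the normal distribution function, with density $\varphi$. Gaussian integration by parts gives
\[
\E\ip{\bar\eta(Z)}\theta=\sum_{i\in T}\E\Big[\varphi(\ip{v_i}\theta)\,\ip{\bar\eta(Z\cup\{i\})-\bar\eta(Z\setminus\{i\})}{v_i}\Big].
\]
The left side is at most $\Gamma\,\E\|\theta\|_2\le\Gamma\nu(m)$. On the right, use \eqref{eq:edge}, $0\le\varphi\le1$ and $\E\varphi(\ip{v_i}\theta)=1/(2\sqrt\pi)$. The right side is then at least
\[
\frac{\sigma|T|}{2\sqrt\pi}-7\eps\Gamma Q_T-2\delta bm .
\]
Since $\delta\le\eps/(100d^2)$ and $m\le d/\eps$, we have $2\delta bm\le4\Gamma$. This proves \eqref{eq:fixedT}.

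\paragraph{Part (b): choosing the set.} Put each $i$ into $T_0$ independently with probability $p_i/2$. Let $T=T_0$ if $|T_0|\le m$, and $T=\emptyset$ otherwise. By Markov's inequality, $\Pr[|T_0\setminus\{i\}|\ge m]\le1/2$. Hence $\Pr[i\in T]\ge p_i/4$ and $\E|T|\ge m/4$.

By Cauchy--Schwarz, $\sum_ip_i|\ip w{v_i}|\le\sqrt{mk}$ whenever $\|w\|_2\le1$. Symmetrization and the contraction principle \cite{LT} therefore give, with independent random signs,
\[
\E Q_T\le\E Q_{T_0}\le\tfrac12\sqrt{mk}+2\,\E\Big\|\sum_{i\in T_0}\pm v_i\Big\|_2\le\tfrac12\sqrt{mk}+\sqrt{2m}\le2\sqrt{mk}.
\]
Also $\eps\sqrt{mk}=\sqrt{m/k}\le\nu(m)$, because $m\le kd$. Taking expectations in \eqref{eq:fixedT} yields $\sigma m\le8\sqrt\pi\cdot19\,\Gamma\nu(m)\le300\,\Gamma\nu(m)$. \qed

\section{Proof of Theorem~\ref{thm:ellipsoid}}\label{app:ellipsoid}

Write $\gamma=1/L$ and $h_x(M)=\max\{1,x^\top Mx\}$. Define
\[
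G_M(P)=\sigma^2\tr P-\ln\det P+\frac1{K\gamma}\sum_{x\in D}\Big[(1-\gamma)h_x(M)^\gamma+\gamma\,h_x(M)^{\gamma-1}h_x(P)\Big].
\]
This function is convex in $P$. By concavity of $t\mapsto t^\gamma$, we have $G_M(P)\ge F_D(P)$, with equality at $P=M$.

\paragraph{Part (a).} The sublevel sets of $F_D$ are compact subsets of the positive definite cone, so a minimizer $M$ exists. It also minimizes $G_M$. The subgradient condition is
\[
\sigma^2I-M^{-1}+\frac1K\sum_{i:\ell_i\ge1}t_i\,\ell_i^{\gamma-1}x_ix_i^\top=0,
\]
where $t_i=1$ if $\ell_i>1$ and $t_i\in[0,1]$ if $\ell_i=1$. Put $u_i=t_i\ell_i^\gamma/K$ for these indices, and $u_i=0$ for the others. Multiplying by $M^{1/2}$ on both sides gives \eqref{eq:kkt}. In particular $\sigma^2M\preceq I$, so $\ell_i\le e^L$ and $u_i\le e/K$.

\paragraph{A growth inequality.} Every positive definite $P$ can be written as $M^{1/2}e^HM^{1/2}$ with $H$ symmetric. We claim that
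\begin{equation}\label{eq:growth}
F_D(P)-F_D(M)\ge\frac1\gamma\tr\big(e^{\gamma H}-I-\gamma H\big).
\end{equation}
Let $q_i=v_i^\top e^Hv_i$, so that $x_i^\top Px_i=\ell_iq_i$. Checking the three cases $\ell_i<1$, $\ell_i=1$ and $\ell_i>1$ shows that
\[
\tfrac1K\big(h_{x_i}(P)^\gamma-h_{x_i}(M)^\gamma\big)\ge u_i(q_i^\gamma-1).
\]
Jensen's inequality gives $q_i^\gamma\ge v_i^\top e^{\gamma H}v_i$, and convexity of the exponential gives $e^H-I\succeq(e^{\gamma H}-I)/\gamma$. Therefore
\begin{align*}
F_D(P)-F_D(M)&\ge\tr\big[\sigma^2M(e^H-I)\big]-\tr H+\frac1\gamma\sum_iu_i(q_i^\gamma-1)\\
&\ge\frac1\gamma\tr\Big[\Big(\sigma^2M+\sum_iu_iv_iv_i^\top\Big)(e^{\gamma H}-I)\Big]-\tr H .
\end{align*}
By \eqref{eq:kkt}, this is \eqref{eq:growth}. The right side of \eqref{eq:growth} is positive for $H\ne0$, so the minimizer is unique.

\paragraph{Part (b): the ellipsoid.} Let $H=\ln(M^{-1/2}M'M^{-1/2})$. Exchanging $M$ and $M'$ negates its eigenvalues, so for this step we may assume $D'=D\cup\{x\}$. Apply \eqref{eq:growth} to $F_D$ at $M'$ and to $F_{D'}$ at $M$, and add. Since $e^t+e^{-t}-2\ge t^2$,
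\[
\gamma\|H\|_F^2\le\frac{h_x(M)^\gamma-h_x(M')^\gamma}{K\gamma}\le\frac eK\|H\|_{\rm op}.
\]
The last step uses $h_x(M)^\gamma\le e$ and $h_x(M')\ge e^{-\|H\|_{\rm op}}h_x(M)$. Hence $\|H\|_F\le eL/K\le1/4$.

\paragraph{Part (b): the clipped sum.} Now let $D,D'$ be neighbors in either order. For a common point, write $\ell_i'=x_i^\top M'x_i=\ell_iq_i$, where $q_i\in[e^{-1/4},e^{1/4}]$. Let $J$ be the set of common points with $\ell_i>1$ or $\ell_i'>1$. The other common points contribute equally to both sums.

By \eqref{eq:kkt}, $\sum_{\ell_i>1}v_iv_i^\top\preceq KI$. The same identity for $D'$ gives $\sum_{\ell_i'>1}x_ix_i^\top/\ell_i'\preceq K(M')^{-1}$, that is, $\sum_{\ell_i'>1}v_iv_i^\top/q_i\preceq Ke^{-H}$. Together these imply
\[
\sum_{i\in J}v_iv_i^\top\preceq(1+e^{1/2})KI\preceq3KI .
\]
The ratio of the new clipping factor of $x_i$ to the old one lies between $1$ and $q_i^{-1/2}$. After multiplication by $M^{1/2}$, the change in the clipped point is therefore $a_iv_i$, where
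\[
|a_i|\le|q_i^{-1/2}-1|\le|q_i-1|\le\|(e^H-I)v_i\|_2 .
\]
Using the bound on $\sum_{i\in J}v_iv_i^\top$ twice,
\[
\Big\|\sum_{i\in J}a_iv_i\Big\|_2\le\sqrt{3K}\Big(\sum_{i\in J}\|(e^H-I)v_i\|_2^2\Big)^{1/2}\le3K\|e^H-I\|_F\le3e^{5/4}L .
\]
The point that belongs to only one of the datasets contributes at most $e^{1/8}$. The total is less than $12L$.

\paragraph{Part (c).} Start from $P=I/\sigma^2$, for which $F_D(P)-F_D(M)\le n$. Repeatedly replace $P$ by the minimizer of $G_P$. To analyze one step, write $M=P^{1/2}e^HP^{1/2}$ and consider $P_\gamma=P^{1/2}e^{\gamma H}P^{1/2}$. Along the path $t\mapsto P^{1/2}e^{tH}P^{1/2}$, the trace is convex, $\ln\det$ is affine, and every $h_x$ is log-convex. In particular, $h_x(P)^{\gamma-1}h_x(P_\gamma)\le h_x(M)^\gamma$. Thus
\[
\min G_P\le G_P(P_\gamma)\le(1-\gamma)F_D(P)+\gamma F_D(M).
\]
So each step multiplies the objective gap by at most $1-1/L$. Solving each step to additive accuracy $\xi$ adds at most $L\xi$ to the final gap. By \eqref{eq:growth}, a final gap of $\zeta^2/(CL)$ suffices for $\zeta\le1$.

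Each step is a determinant maximization problem with linear constraints. By its optimality condition, its solution lies between $I/(\sigma^2(1+ne^L))$ and $I/\sigma^2$. It can therefore be solved to the required accuracy in polynomial time \cite{VBW}. \qed

\section{Proofs for mean estimation}\label{app:mean}

We first assume that the minimizers are computed exactly.

\subsection{Proof of Proposition~\ref{prop:sum}}

Since $4R^2d/\beta^2\le e^L$, Theorem~\ref{thm:ellipsoid} applies at every scale.

\paragraph{Privacy.} The vector $(Y_0,\dots,Y_L)$ is Gaussian with block-diagonal covariance. Apply the affine map that makes it standard under $D$. By Theorem~\ref{thm:ellipsoid}(b), its law under a neighbor becomes $\cN(b,e^{-H})$ with $\|b\|_2,\|H\|_F\le12L\sqrt{L+1}/K$. Lemma~\ref{lem:facts}(iii) gives $(\eps',\delta')$-DP. The last step of the algorithm is post-processing.

\paragraph{Bounding the total weight.} Fix $\Gamma>\cS_\tau(D,2\eps,\delta)$ and a scale $\sigma>300\,\Gamma\nu(m)/m$. Use the notation of Theorem~\ref{thm:ellipsoid}, and put $U=\sum_iu_i$. By \eqref{eq:kkt}, $U\le d$. Whenever $u_i>0$,
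\[
\ip{v_i}{x_i}=\sqrt{\ell_i}\,v_i^\top M^{-1/2}v_i\ge\sigma .
\]
If $m/U\le\min\{K/3,k\}$, then the weights $p_i=mu_i/U$ would contradict Lemma~\ref{lem:risk}(b). Hence
\begin{equation}\label{eq:weight}
KU\le(3+K\eps)m .
\end{equation}

\paragraph{Bounding the bias.} At most $KU$ points are clipped. By Lemma~\ref{lem:risk}(a),
\[
\|\bar s_M(D)-s(D)\|\le80\Gamma(1+\eps KU).
\]

\paragraph{Bounding the noise.} Multiplying \eqref{eq:kkt} by $KM^{-1/2}$ on the left and by $g$ on the right gives
\[
KM^{-1/2}g=K\sigma^2M^{1/2}g+\sum_{i:u_i>0}a_ix_i,\qquad a_i=\frac{Ku_i\ip{v_i}g}{\sqrt{\ell_i}} .
\]
The first term has covariance at most $K^2\sigma^2I$, so its expected norm is at most $\kappa K\sigma\sqrt d$. For the second term, $\E\|a\|_1\le KU$. Since $Ku_i\le e$, for every $t>0$ we also have
\[
\E\|a\|_\infty\le et+\sum_iKu_i\,\E\big(|\ip{v_i}g|-t\big)_+\le et+Kd\,e^{-t^2/2}.
\]
Take $t=\sqrt{2\ln(Kd)}$ and apply Lemma~\ref{lem:risk}(a) and \eqref{eq:weight}. The bias and the expected norm of the noise then add up to at most
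\begin{equation}\label{eq:onescale}
\kappa K\sigma\sqrt d+C\Gamma\Big(\sqrt{\ln(Kd)}+(1+K\eps)\eps m\Big).
\end{equation}

\paragraph{Choosing the scale.} Call $j$ \emph{good} if the bias and the expected norm of the noise at scale $\sigma_j$ add up to at most $2\kappa K\sigma_j\sqrt d$. The index $L$ is good: since $\sigma_L>2R$, no point is clipped and $M_L=I/\sigma_L^2$. Let $j^*$ be least such that all $j\ge j^*$ are good. Either $j^*=0$ or $j^*-1$ is not good. By \eqref{eq:onescale},
\begin{equation}\label{eq:jstar}
r_{j^*}\le C\sqrt L\left[\kappa K\beta+\Gamma\Big(\frac{\kappa K\sqrt d\,\nu(m)}m+\sqrt{\ln(Kd)}+(1+K\eps)\eps m\Big)\right].
\end{equation}

Gaussian concentration \cite{LT} gives $\Pr[\|G\|>(1+t)\E\|G\|]\le e^{-t^2/\pi}$ for any centered Gaussian vector $G$ and any norm. Take $t=4\sqrt L$. With probability at least $1-(L+1)e^{-5L}\ge1-e^{-4L}$, we have $\|Y_j-s(D)\|\le r_j$ for all $j\ge j^*$. On this event $j^*$ passes the test in the last step. The selected index is thus at most $j^*$, and the error is at most $3r_{j^*}$.

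In all cases the error is at most $2r_L+\|Y_L-s(D)\|$, whose root mean square is $O(2^Lr_0)$. By Cauchy--Schwarz, the complementary event contributes $O(e^{-2L}2^Lr_0)=O(r_0)$. So the expected error is $O(r_{j^*})$. The proposition follows from \eqref{eq:jstar}, since $K=\tilde O(1/\eps')$ and $\eps m\ge1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

By composition, the algorithm is $(\eps',\delta'/2)$-DP. Write $\mu=\mu(D)$. Fix $r>\cR_\tau(D,\eps,\delta)$ and an $(\eps,\delta)$-DP mean estimator $B$ with error at most $r$ after any $\tau$ or fewer deletions.

\paragraph{A benchmark for the centered sum.} For $T\subseteq D$ with $|T|<n$,
\[
\mu(D\setminus T)-\mu=-\frac1{n-|T|}\sum_{x\in T}(x-\mu).
\]
Lemma~\ref{lem:facts}(ii) therefore gives $\|\sum_{x\in T}(x-\mu)\|\le40nr$ when $|T|\le k$. A set of size at most $\tau\le n/2$ splits into at most $n/k$ such sets. For any such $T$ it follows that $\|\mu(D\setminus T)-\mu\|\le80nr/k$.

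For a fixed center $z$, consider the algorithm $Z\mapsto(|Z|+\Lap(k))\,(B(Z+z)-z)$. It is $(2\eps,\delta)$-DP. Evaluating it on subsets of $D-z$ shows that
\[
\cS_\tau(D-z,2\eps,\delta)\le nr+k\Big(r+\frac{80nr}k+\|z-\mu\|\Big)\le82nr+k\|z-\mu\| .
\]

\paragraph{Contraction.} Apply Proposition~\ref{prop:sum} with the minimizing $m$ in \eqref{eq:rho}. A call centered at $z$ has expected error at most $a+b\|z-\mu\|$, where
\[
a=\tilde O(\kappa)\,(\rho nr+\beta/\eps'),\qquad b=\tilde O(\kappa\rho/\eps).
\]
The assumption on $n$ gives $n\ge8b$. Condition on a value of $\hat n$ with $|\hat n-n|\le n/16$. If $e_t$ is the error of the $t$th call, then
\[
y_t-\mu=(1-n/\hat n)(z_{t-1}-\mu)+e_t/\hat n .
\]
Since $\|\mu\|\le R$, we have $\|z_t-y_t\|\le\|y_t-\mu\|$. Hence
\[
\E\|z_t-\mu\|\le2\,\E\|y_t-\mu\|\le\tfrac12\,\E\|z_{t-1}-\mu\|+3a/n .
\]
The condition on $\hat n$ fails with probability at most $e^{-\eps'n/32}$, and the error never exceeds $2R$. Altogether,
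\[
\E\|\hat\mu-\mu\|\le2^{-L}R+6a/n+2Re^{-\eps'n/32}\le\Lambda\kappa\rho\,r+\beta/2 ,
\]
where the last step uses $n\ge\Lambda\kappa\rho/\eps$. Let $r$ decrease to $\cR_\tau(D,\eps,\delta)$.

\paragraph{Approximate minimizers.} Use Theorem~\ref{thm:ellipsoid}(c) with accuracy $\zeta$. Each clipped point moves by $O(\zeta)$ in the metric of the ellipsoid, so the law of each $Y_j$ changes by $O((n+1)\zeta)$ in total variation. An inverse-polynomial $\zeta$ brings the entire run within distance $\min\{\delta',\beta/R\}/10$ of the exact algorithm. The unused halves of $\delta'$ and $\beta$ absorb this difference. The same argument applies to Algorithm~\ref{alg:sum} on its own, run with $\delta'/2$, because the second moment of its error is polynomially bounded. \qed

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:cluster}}

Write $s=\sum_ix_i$. We first show that any $(\eps',\delta')$-DP output $\theta$ with $\|\theta\|_2\le1$ satisfies
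\begin{equation}\label{eq:corr}
\E\ip\theta s\le N/10 .
\end{equation}
Let
\[
w_i=x_i-\E[x_i\mid(x_j)_{j\ne i}]=x_i-\frac{\sum_{j\ne i}x_j}{\sigma^2+N-1}.
\]
Then $w_i$ is independent of the other points and has law $\cN(0,\sigma_*^2I/d)$ with $\sigma_*^2\le2\sigma^2$. Let $\theta_i$ be the output when $x_i$ is removed. It is independent of $w_i$, so $\E\ip{\theta_i}{w_i}=0$ and $\E|\ip{\theta_i}{w_i}|\le\sigma_*/\sqrt d$. Applying Lemma~\ref{lem:facts}(i) conditionally on the data gives
\[
\E\ip\theta{w_i}\le2\eps'\sigma_*/\sqrt d+2\delta'\sigma_*\le6\eps'\sigma/\sqrt d .
\]
Moreover $\sum_iw_i=\sigma^2s/(\sigma^2+N-1)$. Since $\sigma^2\le N$, we get $\E\ip\theta s\le12N^2\eps'/(\sigma\sqrt d)=N/10$, which is \eqref{eq:corr}.

Now put $\Delta=N/(10^5\,\E\|v\|_*)$, and suppose that $\|Y-s\|\le\Delta$ with probability at least $0.99$. Let $z$ be the point of least Euclidean norm with $\|z-Y\|\le\Delta$, and let $\theta=z/\max\{2N,\|z\|_2\}$. This is a post-processing of $Y$.

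The vector $s$ has the law of $\sqrt{N^2+N\sigma^2}\,v$, and the scalar lies in $[N,\sqrt2N]$. By Gaussian concentration and Markov's inequality, for large $d$,
\[
0.9N\le\|s\|_2\le2N\quad\text{and}\quad\|s\|_*\le200N\,\E\|v\|_*
\]
with probability at least $0.99$. If also $\|Y-s\|\le\Delta$, then $\|z\|_2\le\|s\|_2\le2N$ and
\[
\ip\theta s=\frac{\ip zs}{2N}\ge\frac{\|s\|_2^2-2\Delta\|s\|_*}{2N}\ge0.4N .
\]
The remaining event has probability at most $0.02$. Since $\E\|s\|_2^2\le2N^2$, it contributes at least $-0.2N$ to $\E\ip\theta s$. Hence $\E\ip\theta s\ge0.19N$, contradicting \eqref{eq:corr}. \qed

\subsection{Two common steps}

Both theorems use the dataset $D$ formed by the points of Lemma~\ref{lem:cluster} and $n-N$ copies of the origin. We rescale it by a deterministic factor at the end.

First, apply Lemma~\ref{lem:cluster} to $Y=nA(D)$, conjugated by that rescaling. Every event about the data that has probability at least $0.995$ then contains a realization on which $Y$ fails with probability at least $0.005$. Before rescaling, this realization satisfies
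\begin{equation}\label{eq:hard}
\E\|A(D)-\mu(D)\|\ge\frac N{Cn\,\E\|v\|_*}.
\end{equation}

Second, suppose an $(\eps/2,0)$-DP algorithm estimates $s(D')$ with expected error at most $E$, and $\|s(D')\|\le S$, for every $D'$ obtained by at most $\tau\le n/2$ deletions. Divide its output by $|D'|+\Lap(2k)$, truncated to $[n/2,n]$. This shows that
\begin{equation}\label{eq:divide}
\cR_\tau(D,\eps,0)\le2E/n+8kS/n^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $f(m)=\sqrt d\,\nu(m)/(\eps'm)$. Taking $m=k$ in \eqref{eq:rho} gives $\rho\le1+f(k)\le1+d$. So $d$ is large, and $k\rho/2\le kf(k)\le d/\eps'$. Choose
\[
N=\Big\lfloor\frac{k\rho}{2\cdot120^2}\Big\rfloor,\qquad\sigma=\frac{120N\eps'}{\sqrt d}.
\]
Then $\max\{k,2\}\le N\le n$ and $\sigma^2\le N\eps'\le N$, so Lemma~\ref{lem:cluster} applies.

Let $m=\min\{N,\tau\}$. We have $k\le m\le\tau$ and $\eps m\le\rho/2$, so $f(m)\ge\rho/2$ by the definition of $\rho$. There are at most $(eN/m)^m\le(e\rho)^m$ subsets of $\{1,\dots,N\}$ of size at most $m$. By Gaussian concentration and a union bound, with probability at least $0.995$ we have $\|v\|_2\le2$ and
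\[
\max_{|T|\le m}\Big\|\sigma\sum_{i\in T}g_i\Big\|_2\le C\sigma\Big(\sqrt m+m\sqrt{\frac{\ln\rho}d}\Big)\le C\sqrt{\ln\rho}\,\frac{\sigma m}{\nu(m)}\le Ck\sqrt{\ln\rho}.
\]
The last step uses $\sigma m/\nu(m)=120N/f(m)\le k$. On this event every point has norm at most $h=Ck\sqrt{\ln\rho}$, for a suitable $C$. Splitting a subset into groups of at most $m$ points shows that its sum has norm at most $CN\sqrt{\ln\rho}$.

The benchmark knows $v$ and $s(D)$. It counts the nonzero points of its input, adds $\Lap(2k)$ to obtain $\hat N$, and estimates the sum by $s(D)-(N-\hat N)v$. At most $m$ nonzero points have been deleted, so its expected error is $O(h)$. By \eqref{eq:divide} and $N\le n$, we get $\cR_\tau(D,\eps,0)\le Ch/n$.

On the other hand, $\E\|v\|_2\le1$. So \eqref{eq:hard} gives a realization in this event on which $A$ has error at least $k\rho/(Cn)$. Rescaling by $R/h$ proves the theorem. \qed

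\subsection{Proof of Theorem~\ref{thm:anynorm}}

We use the $\ell$-position theorem of Figiel, Tomczak-Jaegermann and Pisier \cite[Chapters 2--3]{Pisier}. It states that every norm on $\RR^d$, $d\ge2$, admits an inner product for which $\E\|g\|\cdot\E\|g\|_*\le Cd\ln d$. Choose coordinates and their scale so that $v\sim\cN(0,I/d)$ satisfies $\E\|v\|=1$ and $\E\|v\|_*\le C\ln d$. Take $\eps'=1$ and $N=\lfloor(d/120^2)^{1/3}\rfloor$ in Lemma~\ref{lem:cluster}. Then $\sigma^2N\le1$.

Let $\xi_0,\dots,\xi_N$ be independent $\Lap(1)$ variables, and define
\[
h=\E_\xi\Big\|\xi_0v+\sigma\sum_{i=1}^N\xi_ig_i\Big\| .
\]
Averaging over the Gaussian vectors first gives $\E h=\E\big(\xi_0^2+\sigma^2\sum_{i\ge1}\xi_i^2\big)^{1/2}\le2$. So $h\le400$ with probability at least $0.995$. By Jensen's inequality, $\|v\|\le h$ and $\sigma\|g_i\|\le h$. On this event, therefore, every point has norm at most $800$. The points $x_i$ are almost surely distinct and nonzero.

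The benchmark knows $v$ and all the $g_i$. Let $t_i$ be the multiplicity of $x_i$ in its input. It outputs
\[
\Big(\sum_it_i+4k\xi_0\Big)v+\sigma\sum_i(t_i+4k\xi_i)\,g_i .
\]
The counts and their total have joint $\ell_1$ sensitivity two, so this is $(\eps/2,0)$-DP. On every subset of $D$, it estimates the sum with expected error $4kh$. Every subset sum has norm at most $800N\le800n$. By \eqref{eq:divide}, $\cR_\tau(D,\eps,0)\le Ck/n$ for all $\eps\le1$ and $\tau\le n/2$.

By \eqref{eq:hard}, this event contains a realization on which $A$ has error at least $d^{1/3}/(Cn\ln d)$. Rescaling by $R/800$ completes the proof. \qed

\end{document}
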